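\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb R}
\newcommand{\Int}{\mathbb Z}
\newcommand{\bigO}{\mathcal O}
\newcommand{\eps}{\epsilon}

\title{A Complexity Theory for Global Trajectory Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birkhoff discretizations hold out the prospect of infinite-order convergence in trajectory optimization. We ask whether any algorithm can deliver a global optimum at a corresponding cost. The problems studied are control-affine, with bounded controls and polynomial data. The main theorem finds the complexity exponent to leading order. For uniformly analytic data, $d$ states and a fixed number of controls, accuracy $\eps$ costs $\eps^{-(1/2+o(1))d}$ operations with a free endpoint and $\eps^{-(1+o(1))d}$ operations with endpoint constraints, where $o(1)\to0$ as $d\to\infty$. The upper bounds are unconditional. The lower bounds assume the strong exponential time hypothesis and need only one control. Two further theorems concern a single problem that is solved again for each new initial state. If the endpoint is free and the cost includes a quadratic control penalty, then the global optimum is computable in time polynomial in $\log(1/\eps)$, with no assumption on second-order conditions or on the saturation pattern. If either requirement is dropped, then there is one fixed problem with eleven states whose value is PSPACE-complete.
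\end{abstract}

\section{Introduction}\label{sec:intro}

A method for trajectory optimization can be separated into a transformation, a discretization and an algorithm \cite{perspective}. Much is known about the middle layer. Pseudospectral discretizations converge at high rates when the solution is smooth and suitable structural conditions hold \cite{kang,hager}. Birkhoff interpolants keep the associated linear algebra well conditioned on very large grids \cite{wang,ross,partII,minnozzi}. In his universal Birkhoff theory, Ross \cite{ross} points to an infinite order of convergence as a theoretical possibility. He also argues that speed should be judged by computational complexity, and observes that trajectory optimization has no comprehensive theory of that kind. He therefore measures the components of a method separately. This leaves open the cost of the whole computation. If infinite order survived all three layers, then accuracy $\eps$ would cost fewer than $\eps^{-\gamma}$ operations for every $\gamma>0$.

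Existing lower bounds do not decide whether this can happen. Oracle bounds, such as that of Chow and Tsitsiklis \cite{chow}, rely on data of finite smoothness. They give no power of $1/\eps$ for analytic data, which are determined to accuracy $\eps$ by polylogarithmically many numbers. Gaubert, McEneaney and Qu \cite{gmq} showed that the max-plus methods of \cite{fm,agl} need on the order of $\eps^{-d/2}$ basis functions. This is the result closest to ours, but it concerns one particular representation of the whole value function. It applies even to problems that a spectral method solves quickly. The classical hardness results in control and motion planning let the dimension or the number of obstacles grow \cite{blondel,reif,canny}. Kawamura \cite{kawamura} proved that a Lipschitz differential equation can be PSPACE-complete on a fixed time interval, whereas analytic equations are solvable there in polynomial time. Polynomial differential equations capture PSPACE when time is unbounded \cite{bournez}.

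In this paper the horizon and the dimension are fixed, the data are polynomials, and there are no obstacles. We prove the following:
\begin{enumerate}
\item On a class of uniformly analytic problems with $d$ states and a fixed number of controls, the best exponent of $1/\eps$ in the running time is $(1/2+o(1))d$. With endpoint constraints it is $(1+o(1))d$. The lower bounds assume the strong exponential time hypothesis and apply to any grid, basis or algorithm (Theorem~\ref{thm:exponent}).
\item Each free-endpoint problem with a quadratic control penalty can be solved globally, for all initial states in a box, in time polynomial in the number of digits requested (Theorem~\ref{thm:fast}).
\item Without the penalty, or with one endpoint constraint, a single problem can be PSPACE-complete. Moreover, all problems are solvable to infinite order if and only if nondeterministic linear space can be simulated in subexponential time (Theorem~\ref{thm:pspace}).
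\end{enumerate}
To the best of our knowledge, these three results are new. The first rests on two constructions. Section~\ref{sec:lower} places $n$ independent binary decisions inside a uniformly analytic single-input system while using only $o(n)$ digits of accuracy. Section~\ref{sec:upper} gives a pruning rule that brings the total work of a max-plus method down to its number of basis functions, to leading order in the exponent.

\section{How Should the Cost of a Trajectory Be Measured?}\label{sec:setup}

We consider the following problem, in which the control is measurable:
\begin{equation}\label{eq:P}
(P)\ \left\{
\begin{array}{ll}
\text{Minimize} & J := E(x(1))+\dfrac{\rho}{2}\displaystyle\int_0^1|u(t)|^2\,dt\\[1ex]
\text{Subject to} & \dot x=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x),\qquad u(t)\in[-1,1]^m\\[.5ex]
& x(0)=\xi\in[-1,1]^d,\qquad e(x(1))\le0
\end{array}\right.
\end{equation}
The data $E,e,f_0,\ldots,f_m$ are polynomials with rational coefficients, $\rho\ge0$ and $\xi$ are rational, and $e$ has at most $2d$ components. The endpoint is \emph{free} if $e$ is absent. A running cost that is affine in $u$ is included by adding a state. We write $|\cdot|$ for the Euclidean norm and $a_\pm:=\max(\pm a,0)$.

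\begin{definition}\label{def:class}
Let $R\ge2$ and $M\ge1$ be integers. Problem~$(P)$ belongs to $\mathcal P(d,m,R,M)$ if:
\begin{enumerate}
\item all trajectories that start in $[-1,1]^d$ remain in $[-R,R]^d$; and
\item each scalar component $g=\sum_\gamma g_\gamma(t,x)^\gamma$ of the data satisfies $\sum_\gamma|g_\gamma|(2R)^{|\gamma|}\le M$.
\end{enumerate}
\end{definition}
Thus the degrees are unrestricted, but the data are uniformly bounded on a fixed complex polydisc. Every problem with bounded trajectories lies in some such class, and only these problems are considered.

As is usual in computational optimal control \cite{ross}, the endpoint constraints are relaxed. Let $V_\eps$ be the optimal cost when each component of $e$ is required to be at most $\eps$, with $V_\eps=+\infty$ if this is infeasible.
\begin{definition}
An \emph{$\eps$-value} of $(P)$ is a number $v\in\mathbb Q\cup\{+\infty\}$ with $V_\eps-\eps\le v\le V_0+\eps$.
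\end{definition}
We take $\eps=2^{-b}$ and count the bit operations of a deterministic random-access machine. Let $\langle P\rangle$ be the length of the input, with polynomials written as dense lists of coefficients.

\begin{definition}\label{def:alpha}
Fix $R$ and $M$. The \emph{complexity exponent} $\alpha_C(d,m)$ is the infimum of all $\alpha$ for which some algorithm computes an $\eps$-value of every problem in $\mathcal P(d,m,R,M)$ with $\rho=0$ in time $\mathrm{poly}(\langle P\rangle)\,\eps^{-\alpha}$. The exponent $\alpha_F(d,m)$ is defined in the same way for free endpoints. The polynomial may depend on $d,m,R,M$ and $\alpha$.
\end{definition}

The lower bounds on these exponents use a standard assumption of fine-grained complexity. No other result in this paper depends on it.
\begin{hypothesis}[Strong Exponential Time Hypothesis \cite{ip}]\label{hyp:seth}
For every $\gamma>0$ there is a $k$ such that $k$-SAT in $n$ variables cannot be decided in time $\bigO(2^{(1-\gamma)n})$.
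\end{hypothesis}

Subset Sum asks whether some subset of $n$ given positive integers has a given sum $\Theta$.
\begin{proposition}[Abboud, Bringmann, Hermelin and Shabtay \cite{abhs}]\label{prop:abhs}
Under Hypothesis~\ref{hyp:seth}, for every $\gamma>0$ there is a $\delta>0$ such that Subset Sum cannot be decided in time $\bigO(\Theta^{1-\gamma}2^{\delta n})$.
\end{proposition}

We also use cylindrical algebraic decomposition.
\begin{proposition}[\cite{collins,bpr}]\label{prop:cad}
A first-order sentence over the reals in a fixed number of variables can be decided in time polynomial in its length, when its polynomials are written densely. If the sentence is true and begins with a block of existential quantifiers, then a witness for this block can be approximated to $b$ bits in time that is also polynomial in $b$.
\end{proposition}

\section{Encoding Binary Decisions over a Chebyshev Grid}\label{sec:lower}

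In this section $D\ge1$ is fixed, $n$ is large, and $A_1,\ldots,A_n\in[0,1]^D$ are rational vectors of bit length polynomial in $n$. We build a control system whose cheap trajectories end near the sums
\[
A(\sigma):=\sum_{j=1}^n\sigma_jA_j,\qquad\sigma\in\{0,1\}^n .
\]
Let $T_j$ be the Chebyshev polynomials, let $T_j^*(t):=T_j(2t-1)$, and let $\|\cdot\|$ be the maximum norm on $[0,1]$. Set
\[
s:=\tfrac12\,(T^*_{n+1}-T^*_{n-1}).
\]
If $2t-1=\cos\vartheta$, then $s=-\sin n\vartheta\,\sin\vartheta$. Hence $\|s\|\le1$, the zeros of $s$ are the Chebyshev--Lobatto points $0=t_0<\cdots<t_n=1$, and $|\dot s(t_j)|\ge1$. By Rolle's theorem and a count of degrees, $s$ has exactly one critical point in each interval $I_j:=[t_{j-1},t_j]$.

\subsection{A Construction of High Degree}

\begin{lemma}\label{lem:beta}
There is an $\Real^D$-valued polynomial $\beta$ of degree $\bigO(n)$ such that $\|\beta\|\le n^{\bigO(1)}$ and $\int_{I_j}s^5\beta\,dt=A_j$ for $j=1,\ldots,n$.
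\end{lemma}
\begin{proof}
Let $\ell_j:=s/\big((t-t_j)\dot s(t_j)\big)$ be the Lagrange basis. By the mean value theorem and Markov's inequality, $\|\ell_j\|$ and $\|\dot\ell_j\|$ are $n^{\bigO(1)}$. Let $H(z):=c\int_0^zy^5(1-y)^5dy$, with $c$ chosen so that $H(1)=1$, and put
\[
Y:=\sum_{j=1}^n(A_1+\cdots+A_j)\,H(\ell_j).
\]
Then $Y(t_j)-Y(t_{j-1})=A_j$. The quotient
\[
\frac{\ell_j(1-\ell_j)}{s}=\frac{1-\ell_j}{(t-t_j)\dot s(t_j)}
\]
is a polynomial bounded by $\|\dot\ell_j\|$. Therefore $\beta:=\dot Y/s^5$ has the stated properties.
\end{proof}

Define
\begin{equation}\label{eq:F}
F_0(t,y):=y^2(y-s)^2,\qquad \phi(t,y):=s^2y^2(3s-2y),\qquad F(t,y):=\beta(t)\phi(t,y).
\end{equation}
The penalty $F_0$ vanishes on the branches $y=0$ and $y=s(t)$, which meet at each grid point. The path with $y=\sigma_js$ on $I_j$ has $\int F_0=0$ and $\int F=A(\sigma)$. The function $\phi$ is chosen so that $\partial_y\phi$ vanishes on both branches. This makes the next estimate linear in the penalty, which is what the bound for endpoint constraints requires.

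\begin{lemma}\label{lem:round}
Let $y:[0,1]\to\Real$ be Lipschitz with constant $L'\ge\|\dot s\|$. Then there is a $\sigma\in\{0,1\}^n$ with
\[
\Big|\int_0^1F(t,y(t))\,dt-A(\sigma)\Big|\le n^{\bigO(1)}L'\int_0^1F_0(t,y(t))\,dt .
\]
\end{lemma}
\begin{proof}
Put $\sigma(t):=0$ if $|y|\le|y-s|$, and $\sigma(t):=1$ otherwise. In the first case $|s|\le2|y-s|$ and $|3s-2y|\le8|y-s|$, so that $|\phi|\le16F_0$. The identity $\phi(t,s-y)=s^5-\phi(t,y)$ handles the second case. Thus
\begin{equation}\label{eq:pointwise}
|\phi-\sigma(t)s^5|\le16F_0 .
\end{equation}
Let $\mu$ be the largest value of $|s(t)|$ at a time when $y(t)=s(t)/2$, with $\mu:=0$ if there is no such time. The set $\{t\in I_j:|s(t)|>\mu\}$ is an interval, and $\sigma(t)$ is constant on it. Call this constant $\sigma_j$, taking $\sigma_j=0$ if the interval is empty. Lemma~\ref{lem:beta} and \eqref{eq:pointwise} give
\[
\Big|\int F-A(\sigma)\Big|\le\|\beta\|\Big(16\int F_0+\mu^5\Big).
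\]
If $\mu>0$, then $|y|=|y-s|=\mu/2$ at some time. Both quantities remain at least $\mu/4$ on a subinterval of $[0,1]$ of length $\mu/(8L')$. Hence $\mu^5\le2048L'\int F_0$.
\end{proof}

\subsection{Reduction to Uniformly Analytic Data}

The polynomials \eqref{eq:F} have degree of order $n$ in $t$. Scaling them into the class of Definition~\ref{def:class} would cost a factor exponential in $n$, which Proposition~\ref{prop:abhs} does not allow. We therefore let one state $w$ carry two signals. Its leading digits follow a Chebyshev polynomial of degree about $\sqrt n$, and its trailing digits carry $y$. The resulting reduction of degree follows the polynomial evaluation scheme of Paterson and Stockmeyer \cite{ps}.

\begin{lemma}[Encoding Lemma]\label{lem:encode}
Let $\zeta:=2^{-\lceil n^{1.1}\rceil}$. In time polynomial in $n$ one can compute integers $L=n^{\bigO(1)}$ and $\Lambda=2^{\bigO(n^{0.9})}$, and rational polynomials $g_0(t,w)\in\Real$ and $g(t,w)\in\Real^D$ of degree $\bigO(n^{0.7})$ with coefficients bounded by $2^{\bigO(n^{0.9})}$, with the following properties. For a path with $w(0)=1$ and $|\dot w|\le L$, put
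\[
p:=\int_0^1g_0(t,w(t))\,dt,\qquad X:=\int_0^1g(t,w(t))\,dt .
\]
\begin{enumerate}
\item For every $\sigma\in\{0,1\}^n$ there is a path with $p+|X-A(\sigma)|\le\zeta$.
\item For every path, $p\ge0$ and there is a $\sigma\in\{0,1\}^n$ with $|X-A(\sigma)|\le\Lambda p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose an even $q=\bigO(\sqrt n)$ such that $F_0$ and $F$ have degree at most $q^2$ in $t$. Set
\[
\kappa:=2^{-\lceil n^{0.9}\rceil},\qquad\nu:=2\lceil n^{0.2}\rceil,\qquad L:=2q^2+2(n+1)^2,\qquad y:=\frac{w-T_q^*(t)}{\kappa}.
\]
By Markov's inequality, $L\ge\|\dot T_q^*\|+\|\dot s\|$.

Let $\Phi$ be $F_0$ or a component of $F$. It has degree at most four in $y$. The coefficient of each power of $y$ is bounded by $n^{\bigO(1)}$ on $[0,1]$, so its Chebyshev coefficients are $n^{\bigO(1)}$. We have
\[
T^*_{jq}=T_j(T_q^*),\qquad T^*_{jq+i}=2\,T_j(T_q^*)\,T_i^*-T^*_{jq-i}\quad(j\ge1,\ 0<i<q).
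\]
At most $q$ applications of these identities to each term yield $\Phi(t,y)=\widetilde\Phi(t,y,T_q^*(t))$. Here $\widetilde\Phi(t,y,z)$ has degree at most $q$ in each of $t$ and $z$, and its coefficients are bounded by $2^{\bigO(q)}$. Define
\[
\widehat\Phi(t,w):=\sum_{i<\nu}\frac{(T_q^*(t)-w)^i}{i!}\,\partial_z^i\widetilde\Phi(t,y,w).
\]
As a polynomial in $(t,w)$, it has degree $\bigO(q\nu)=\bigO(n^{0.7})$. Its coefficients are bounded by $2^{\bigO(q\nu)}\kappa^{-4}=2^{\bigO(n^{0.9})}$.

All paths satisfy $|w|\le L+1$. On this range Taylor's theorem in $z$ gives
\[
|\widehat\Phi-\Phi|\le2^{\bigO(q\log n)}\kappa^{-4}(w-T_q^*)^\nu .
\]
Round the coefficients of $\widehat\Phi$ to rationals, changing its values on this range by at most $\kappa^\nu$. Polynomially many bits of the grid points suffice for this. We obtain an integer $\Lambda_1=2^{\bigO(n^{0.9})}$ such that
\[
|\widehat F_0-F_0|+|\widehat F-F|\le\Lambda_1\varrho,\qquad\text{where }\varrho:=(w-T_q^*)^\nu+\kappa^\nu>0 .
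\]
Put $g:=\widehat F$ and $g_0:=\widehat F_0+(\Lambda_1+1)\varrho$, so that
\begin{equation}\label{eq:g0}
F_0+\varrho\le g_0\le F_0+(2\Lambda_1+1)\varrho .
\end{equation}

For the first assertion, take $w=T_q^*+\kappa\sigma_js$ on $I_j$. This path has $w(0)=1$ and $|\dot w|\le L$. Along it $F_0=0$, $\int F=A(\sigma)$ and $\varrho\le2\kappa^\nu\le2^{1-2n^{1.1}}$. The assertion follows for large $n$.

For the second assertion, note that $y$ has Lipschitz constant at most $2L/\kappa$ along any path. Lemma~\ref{lem:round} gives a $\sigma$ with
\[
|X-A(\sigma)|\le\Lambda_1\int\varrho+n^{\bigO(1)}\kappa^{-1}\int F_0 .
\]
By \eqref{eq:g0}, the right side is at most $\Lambda p$ for some $\Lambda=2^{\bigO(n^{0.9})}$.
\end{proof}

\section{Development of a Global Algorithm}\label{sec:upper}

We now construct an algorithm for $\rho=0$ and a free endpoint. To treat constraints later, we allow a terminal cost $G$ that is only $C^{1,1}$. We assume that its $C^{1,1}$ norm on $\Omega:=[-R-1,R+1]^d$ is bounded in terms of $d,R,M$, and that $G$ and $\nabla G$ can be evaluated in polynomial time.

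Fix an integer $k\ge1$. Constants $C$, and those implied by $\bigO(\cdot)$, depend only on $d,m,k,R,M$. The letter $c$ denotes absolute constants. Multiply $G$ and the $f_i$ by a piecewise polynomial $C^{k+2}$ cutoff that equals one on $[-R,R]^d$ and vanishes outside $\Omega$. The problem is unchanged, and $\Omega$ is now invariant in both directions of time. By Cauchy's estimates, the $f_i$ have uniformly bounded derivatives up to order $k+2$. We use time steps of length $\tau$, where $1/\tau$ is an integer.

\subsection{A Finite Library of Controls}

High-order schemes that match iterated integrals of the control were developed by Gr\"une and Kloeden \cite{gk}. We need the following constructive form of this idea.

\begin{lemma}\label{lem:library}
In time $\bigO(\tau^{-ck(m+1)^k})$ one can list a set $\mathcal W$ of admissible controls on $[0,\tau]$, each constant on $\tau^{-k}$ equal pieces, with the following property. On any time step, the flow map of any admissible control is uniformly within $C\tau^{k+1}$ of the flow map of a member of $\mathcal W$.
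\end{lemma}
\begin{proof}
Rescale a control on one step to a function $v$ on $[0,1]$, and put $v_0:=1$. Let $\Sigma(v)$ be the vector of iterated integrals of $(v_0,\ldots,v_m)$ of orders at most $k$. It has at most $2(m+1)^k$ entries, all bounded by one. Repeated use of the fundamental theorem of calculus gives the Chen--Fliess expansion of the flow map,
\[
x\ \mapsto\ x+\sum_{1\le|\omega|\le k}\tau^{|\omega|}\,\Sigma_\omega(v)\,g_\omega(t,x)+\bigO(\tau^{k+1}).
\]
Here $\omega$ runs over words in $\{0,\ldots,m\}$, and the bounded functions $g_\omega$ do not depend on $v$. It therefore suffices to approximate each $\Sigma(v)$ within $\bigO(\delta)$, where $\delta:=\tau^k$.

As a function of the upper limit of integration, $\Sigma$ solves a fixed bilinear control system. Divide $[0,1]$ into pieces of length $\delta$. On one piece, replace $v$ by a point of $\delta\Int^m\cap[-1,1]^m$ nearest to its mean. This changes $\Sigma$ at the end of that piece by $\bigO(\delta^2)$. Now proceed piece by piece. Extend every stored control by every such constant, and then keep one control for each occupied cube of side $\delta^2$ in $\Sigma$-space. By the discrete Gronwall inequality, the final list has error $\bigO(\delta)$. There are $1/\delta$ stages, and each examines $\bigO(\delta^{-4(m+1)^k-m})$ controls.
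\end{proof}

\subsection{Propagation and Pruning of Paraboloids}

For a control $u$ on $[t,1]$, let $J_u(x)$ be the terminal cost reached from the state $x$ at time $t$. Let $V(t,x):=\inf_uJ_u(x)$. The gradients $\nabla J_u$ are uniformly bounded and have a common Lipschitz constant $2K_0$. In particular, $V$ is Lipschitz in $x$. Choose $C_1$ so that every one-step flow map $\Psi$ satisfies
\begin{equation}\label{eq:flow}
\begin{gathered}
|\Psi x-\Psi y|^2\ge \exp(-C_1\tau)\,|x-y|^2,\\
\big(\sup|\nabla J_u|\big)\,|\Psi x-\Psi y-D\Psi(y)(x-y)|\le C_1\tau|x-y|^2 ,
\end{gathered}
\end{equation}
and set $K(t):=(K_0+1)\exp(2C_1t)$. As in \cite{fm,agl}, we approximate $V$ by an envelope of paraboloids.

\begin{definition}
A \emph{record} at time $t$ is a pair $j=(y_j,u_j)$, where $y_j\in\Omega$ and $u_j$ is an admissible control on $[t,1]$. Its paraboloid is
\[
Q_j(x):=J_{u_j}(y_j)+\nabla J_{u_j}(y_j)\cdot(x-y_j)+K(t)|x-y_j|^2 .
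\]
A list of records is \emph{$r$-accurate} if $\min_jQ_j(x)\le V(t,x)+r$ for all $x\in\Omega$.
\end{definition}
Because $K(t)\ge K_0+1$, every record satisfies
\begin{equation}\label{eq:margin}
Q_j(x)\ge J_{u_j}(x)+|x-y_j|^2\ge V(t,x)+|x-y_j|^2 .
\end{equation}
Given a record $j$ at time $t$ and a control in $\mathcal W$ with flow map $\Psi$ on $[t-\tau,t]$, define a \emph{predecessor} $j'$ at time $t-\tau$. Its point is $\Psi^{-1}y_j$, and its control is the concatenation of the two controls.

\begin{lemma}\label{lem:back}
The predecessors of an $r$-accurate list form an $(r+C\tau^{k+1})$-accurate list.
\end{lemma}
\begin{proof}
We have $J_{u_{j'}}=J_{u_j}\circ\Psi$. The chain rule and \eqref{eq:flow} give
\[
Q_j(\Psi x)-Q_{j'}(x)\ge\big(K(t)\exp(-C_1\tau)-C_1\tau-K(t-\tau)\big)|x-y_{j'}|^2 .
\]
This is nonnegative, since $K(t)\exp(-C_1\tau)=K(t-\tau)\exp(C_1\tau)$ and $K\ge1$. Fix $x\in\Omega$. By dynamic programming and Lemma~\ref{lem:library}, some member of $\mathcal W$ has $V(t,\Psi x)\le V(t-\tau,x)+C\tau^{k+1}$. Now choose $j$ with $Q_j(\Psi x)\le V(t,\Psi x)+r$.
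\end{proof}

The enlarged list must be pruned in nearly linear time, because comparing all pairs of records would double the exponent. Write $Q_j(x)=K|x-a_j|^2+\text{const}$, where $K=K(t)$. The centers $a_j$ lie in a fixed bounded set. Given $h\in(0,1)$, we prune as follows:
\begin{enumerate}
\item Sort the records into buckets, according to the cube of diameter $h$ that contains $a_j$.
\item In each nonempty bucket, start from any record $j_0$. Let $j_{l+1}$ be a record of the bucket that minimizes $Q_j(y_{j_l})$.
\item Keep only the record $j_{S+1}$, where $S:=\lceil\log_2(\operatorname{diam}\Omega/h)\rceil$.
\end{enumerate}

\begin{lemma}[Pruning Lemma]\label{lem:prune}
Pruning an $r$-accurate list leaves $\bigO(h^{-d})$ records, which form an $\big(r+Ch\sqrt r+Ch^2\big)$-accurate list.
\end{lemma}
\begin{proof}
Fix $x\in\Omega$ and a record $i$ with $Q_i(x)\le V(t,x)+r$. Consider the iteration in the bucket of $i$, and put $\Delta_l:=|x-y_{j_l}|$. The function $Q_{j_{l+1}}-Q_i$ is affine, has slope at most $2Kh$, and is nonpositive at $y_{j_l}$. Hence
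\begin{equation}\label{eq:step}
Q_{j_{l+1}}(x)\le V(t,x)+r+2Kh\,\Delta_l .
\end{equation}
Combining \eqref{eq:step} with \eqref{eq:margin}, we get
\[
\Delta_{l+1}^2\le r+2Kh\Delta_l\le r+4K^2h^2+\Delta_l^2/4 .
\]
Thus $\Delta_{l+1}\le\sqrt r+2Kh+\Delta_l/2$, and so $\Delta_S\le2\sqrt r+4Kh+h$. Apply \eqref{eq:step} with $l=S$.
\end{proof}

\begin{remark}
Grouping by centers is related to Dudley's approximation of convex bodies \cite{dudley}. Nearly linear algorithms for the analogous problem on point sets are known \cite{afm}. The margin in \eqref{eq:margin} is what permits the short rule used here.
\end{remark}

\begin{proposition}\label{prop:algorithm}
A number $v$ and an admissible control $u$ with $J_u(\xi)\le v\le V(0,\xi)+\eps$ can be computed in time
\[
\mathrm{poly}(\langle P\rangle)\;\eps^{-(1/2+1/k)d-c(m+1)^k}.
\]
\end{proposition}
\begin{proof}
At $t=1$, take records with empty controls on a grid of mesh $h$ in $\Omega$. This list is $Ch^2$-accurate. Form predecessors and prune, and repeat this $1/\tau$ times. Let $r$ be the least nonnegative number for which all the lists that occur are $r$-accurate. Summing the increments in Lemmas~\ref{lem:back} and \ref{lem:prune} gives
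\[
r\le C\tau^{-1}\big(\tau^{k+1}+h\sqrt r+h^2\big),\qquad\text{and hence}\qquad r\le C\big(\tau^k+h^2/\tau^2\big).
\]
Take $\tau\asymp\eps^{1/k}$ and $h\asymp\tau\sqrt\eps$, with constants small enough that $r\le\eps/2$. At $t=0$, select a record that minimizes $Q_j(\xi)$. By \eqref{eq:margin}, $J_{u_j}(\xi)\le Q_j(\xi)\le V(0,\xi)+\eps/2$.

It remains to account for finite precision. Store each control exactly. Replace $\Psi^{-1}y_j$ by a rational point of $\Omega$ within $h^2$ of it, which changes $Q_{j'}$ on $\Omega$ by $\bigO(h^2)$. Compute the coefficients of each $Q_j$ afresh from its record, with error at most $h^2$. The true centers in a bucket then have diameter $\bigO(h)$, and each minimization errs by $\bigO(h^2)$. These errors change only the constants above. Return $u_j$ and a rational upper approximation $v$ of $Q_j(\xi)$.

Each control has $\bigO(\eps^{-2})$ pieces, and $h^{-2}=\bigO(\eps^{-3})$. Euler's method for the state and variational equations therefore processes one record in time $\mathrm{poly}(\langle P\rangle)\eps^{-c}$. Each step handles $\bigO(h^{-d}|\mathcal W|)$ records, and pruning needs one sort and $\bigO(\log(1/h))$ passes. Since $h^{-d}\asymp\eps^{-(1/2+1/k)d}$, the bound follows from Lemma~\ref{lem:library}.
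\end{proof}

\section{The Complexity Exponents of Trajectory Optimization}\label{sec:main}

\begin{theorem}[Exponent Theorem]\label{thm:exponent}
Let $d\ge3$, $m\ge1$, $R\ge2$ and $M\ge1$.
\begin{enumerate}
\item There is an absolute constant $c$ such that, for every integer $k\ge1$,
\[
\alpha_F(d,m)\le\Big(\frac12+\frac1k\Big)d+c(m+1)^k,\qquad\alpha_C(d,m)\le\Big(1+\frac2k\Big)d+c(m+1)^k .
\]
\item If Hypothesis~\ref{hyp:seth} holds, then
\[
\alpha_F(d,m)\ge\frac{d-2}{2},\qquad\alpha_C(d,m)\ge d-2 .
\]
\end{enumerate}
Consequently, under Hypothesis~\ref{hyp:seth} and for each fixed $m$,
\begin{equation}\label{eq:limits}
\lim_{d\to\infty}\frac{\alpha_F(d,m)}{d}=\frac12,\qquad\lim_{d\to\infty}\frac{\alpha_C(d,m)}{d}=1 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The bound on $\alpha_F$ is Proposition~\ref{prop:algorithm} with $G=E$. For $\alpha_C$, let $\gamma$ range over the multiples of $\eps/2$ in $[-M-1,M+1]$. Apply Proposition~\ref{prop:algorithm} with accuracy $\eps^2/4$ to
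\[
G_\gamma:=(E-\gamma)_+^2+\sum_i(e_i)_+^2 ,
\]
whose $C^{1,1}$ norm is uniformly bounded. Return the least $\gamma$ for which the computed number is at most $\eps^2/4$, or $+\infty$ if there is none. Every $\gamma\ge V_0$ passes this test. If $\gamma$ passes, then the computed control has $E\le\gamma+\eps/2$ and $e_i\le\eps/2$. The output is therefore an $\eps$-value, and the exponent is at most twice the previous one plus one.

\emph{Lower bounds.} It suffices to treat $m=1$, $R=2$ and $M=1$, since the scaling below works in the same way for any fixed $R$. Put $D:=d-2$, and take a Subset Sum instance with $n$ items, none of which exceeds $\Theta$. If $\Theta>4^n$, then exhaustive search takes time $\Theta^{2/3}\,\mathrm{poly}(n)$. We may thus assume that $\Theta\le4^n$ and that $n$ is large.

Let $B$ be the least integer with $B^D>\Theta$, so that $B\le2\Theta^{1/D}$. Let $A_j$ be the vector of base-$B$ digits of the $j$th item, divided by $B$. The subset $\sigma$ has sum $\Theta$ exactly when $A(\sigma)$ belongs to
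\[
\mathcal X:=\Big\{X^*\in B^{-1}\Int^D\cap[0,n]^D:\ \sum_{i=1}^DX_i^*B^{i}=\Theta\Big\}.
\]
The coordinates of $X^*$ are determined successively modulo one. Hence $\mathcal X$ has at most $(n+1)^D$ elements and can be listed in polynomial time. For each $X^*\in\mathcal X$ we must decide whether $X^*=A(\sigma)$ for some $\sigma$. By Lemma~\ref{lem:encode},
\begin{equation}\label{eq:gap}
\begin{array}{ll}
\text{if so,}&\text{some path has } p+|X-X^*|\le\zeta;\\[.3ex]
\text{if not,}&\text{every path has } \Lambda p+|X-X^*|\ge1/B .
\end{array}
\end{equation}

Consider the system with $d$ states
\begin{equation}\label{eq:hard}
\dot x_1=u,\qquad\dot x_2=\frac{g_0(t,Lx_1)}{\Lambda_2},\qquad(\dot x_3,\ldots,\dot x_d)=\frac{g(t,Lx_1)}{\Lambda_2},\qquad\xi=(1/L,0,\ldots,0).
\end{equation}
The degrees are $\bigO(n^{0.7})$ and $L=n^{\bigO(1)}$. Thus some $\Lambda_2=2^{\bigO(n^{0.9})}$ makes all the coefficient norms in Definition~\ref{def:class} at most one. Then $|\dot x_i|\le1$, so trajectories from $[-1,1]^d$ stay in $[-2,2]^d$. The quantities $p$ and $X$ are $\Lambda_2$ times coordinates of $x(1)$. Below, $\Lambda_3=2^{\bigO(n^{0.9})}$ similarly normalizes the endpoint data. Since $B\le2\cdot4^n$, we have $\zeta\Lambda B^2\to0$.

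For a free endpoint, take $E:=(p+|X-X^*|^2)/\Lambda_3$. By \eqref{eq:gap}, the optimal cost is at most $\zeta/\Lambda_3$ in the first case and at least $1/(4\Lambda\Lambda_3B^2)$ in the second. An $\eps$-value with $1/\eps=2^{\bigO(n^{0.9})}B^2$ distinguishes the two cases. An algorithm with exponent $\alpha$ therefore decides Subset Sum in time $2^{o(n)}\Theta^{2\alpha/D}$. Proposition~\ref{prop:abhs} forces $\alpha\ge D/2$.

For a constrained endpoint, take $E:=0$ and impose the $2D+1$ constraints
\[
(p-\zeta)/\Lambda_3\le0,\qquad\big(\pm(X_i-X_i^*)-\zeta\big)/\Lambda_3\le0 .
\]
In the first case $V_0=0$. In the second case, $V_\eps<\infty$ would imply $1/B\le(\Lambda+D)(\zeta+\Lambda_3\eps)$. This fails for some $\eps$ with $1/\eps=2^{\bigO(n^{0.9})}B$. Subset Sum is then decided in time $2^{o(n)}\Theta^{\alpha/D}$, which forces $\alpha\ge D$.

Finally, \eqref{eq:limits} follows by letting $d\to\infty$ and then $k\to\infty$.
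\end{proof}

\begin{remark}
A scheme of order $p$ on a grid in state space uses about $\eps^{-d/p}$ points. On this scale, \eqref{eq:limits} says that the best order that can be guaranteed is two for free endpoints and one for constrained endpoints, even though the data are analytic.
\end{remark}

\begin{remark}
System \eqref{eq:hard} is a single integrator followed by quadratures. In the first case of \eqref{eq:gap} it has an $\eps$-optimal trajectory that is piecewise polynomial, with degree and number of pieces polynomial in $\log(1/\eps)$. Piecewise Birkhoff interpolants represent this trajectory exactly on a very small grid. The cost lies in finding it.
\end{remark}

\section{Infinite Order and Its Limits for a Single Problem}\label{sec:fixed}

In closed-loop guidance the data are fixed and only the initial state changes. In this section the input is therefore $(\xi,b)$, with $b$ written in unary. Constants may depend on the problem, and factors polynomial in the length of $\xi$ are suppressed.

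\begin{definition}
A fixed problem is \emph{solvable to infinite order} if, for every $\gamma>0$, its $\eps$-values can be computed in time $\bigO(\eps^{-\gamma})$. It is \emph{solvable in polynomial time} if they can be computed in time $b^{\bigO(1)}$.
\end{definition}

\subsection{Problems with a Quadratic Control Penalty}

Saturation makes optimal controls nonsmooth, so we first bound the number of junctions. Let $F_l$ be polynomial vector fields and let $h_l$ be polynomials. Consider
\begin{equation}\label{eq:kink}
\dot Z=F_0(Z)+\sum_{l=1}^qh_l(Z)_+\,F_l(Z).
\end{equation}
The \emph{modes} of \eqref{eq:kink} are the fields $F_\sigma:=F_0+\sum_{l\in\sigma}h_lF_l$, where $\sigma\subset\{1,\ldots,q\}$. A \emph{knot} of a solution is a time with no neighborhood on which the solution follows a single mode. On an interval without knots the solution is analytic, so it follows one mode throughout.

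Bounds of the following type go back to Sussmann \cite{sussmann}; see also \cite{brunovsky} for linear-quadratic problems. We give a direct proof of the version that we need.

\begin{lemma}\label{lem:knots}
For every compact set $\mathcal K$ there is an $S$ such that each solution of \eqref{eq:kink} in $\mathcal K$, on an open interval of length at most one, has at most $S$ knots.
\end{lemma}
\begin{proof}
We use induction on $q$, the case $q=0$ being trivial. On a subinterval where some $h_l(Z)$ has no zero, $Z$ solves one of finitely many systems of the same form with $q-1$ terms. Such a subinterval contains a bounded number of knots.

Let $\mathcal L$ denote differentiation along $F_0$. By Hilbert's basis theorem, there is an $r\ge1$ such that each $\mathcal L^rh_l$ lies in the ideal generated by all $\mathcal L^jh_{l'}$ with $j<r$. Fix a time $t_0$, let $z(s)$ be the trajectory of $F_0$ with $z(0)=Z(t_0)$, and put
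\[
c_{lj}:=\mathcal L^jh_l(Z(t_0))/j!,\qquad\mu(s):=\max_{l,\ j<r}|c_{lj}|\,|s|^j .
\]
Let $|s|\le s_0$, where $s_0<1$ is a small constant. The functions $\mathcal L^jh_l(z(s))$ with $j<r$ solve a linear system with bounded coefficients. Taylor's theorem thus gives $h_l(z(s))=\sum_{j<r}c_{lj}s^j+\bigO(|s|\mu(s))$. In particular, $h_l(z(s))=\bigO(\mu(s))$. Gronwall's inequality applied to \eqref{eq:kink} then gives $|Z(t_0+s)-z(s)|=\bigO(|s|\mu(s))$. Hence, uniformly in $Z$ and $t_0$,
\begin{equation}\label{eq:dominant}
h_l(Z(t_0+s))=\sum_{j<r}c_{lj}s^j+\bigO(|s|\mu(s)).
\end{equation}

If all the $c_{lj}$ vanish, then there are no knots with $|s|<s_0$. Otherwise, delete from $(0,s_0)$ the values of $|s|$ at which two nonzero monomials $|c_{lj}||s|^j$ of different degrees are within a factor $2r$ of each other. This deletes at most $(qr)^2$ intervals, each with endpoint ratio at most $4r^2$. On each remaining interval, one monomial equals $\mu(s)$ throughout. For its index $l$, \eqref{eq:dominant} gives $|h_l|\ge(1/2-\bigO(s_0))\mu(s)>0$. The remaining intervals therefore account for a bounded number of knots.

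It follows that, for every $t_0$, the distances from $t_0$ to the other knots meet at most $C$ of the dyadic intervals $[2^{-i-1},2^{-i})$. Here $C$ is an integer independent of $Z$ and $t_0$.

Suppose that $Y_0$ is a finite set of more than $5^C$ knots. Cut the convex hull of $Y_i$ into five equal parts, and let $Y_{i+1}$ consist of the points of $Y_i$ in a most populous part. Then $Y_C$ has at least two points. Fix $t_0\in Y_C$. For each $i\le C$, some point of $Y_i$ lies at a distance from $t_0$ between $\frac12\operatorname{diam}Y_i$ and $\operatorname{diam}Y_i$. Successive distances differ by a factor of at least $5/2$, so they meet $C+1$ dyadic intervals. This is a contradiction.
\end{proof}

\begin{theorem}[Polynomial-Time Theorem]\label{thm:fast}
Fix a Problem~$(P)$ and assume the following:
\begin{enumerate}
\item The penalty $\rho$ is positive.
\item The endpoint is free.
\end{enumerate}
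Then the problem is solvable in polynomial time, uniformly for $\xi\in[-1,1]^d$. The algorithm also returns an admissible control of cost at most $V_0+\eps$. This control is piecewise polynomial of degree $\bigO(b)$, and the number of pieces is bounded independently of $\xi$ and $b$.
\end{theorem}
\begin{proof}
An optimal control exists, because the dynamics are affine in $u$, the cost is convex in $u$, and the trajectories are bounded. Pontryagin's principle holds in normal form \cite{vinter}. The costate $\lambda$ is uniformly bounded, and
\[
u_i=v_i-(v_i-1)_++(-v_i-1)_+,\qquad v_i:=-\lambda\cdot f_i(t,x)/\rho .
\]
Thus $Z:=(t,x,\lambda,\int_0^tu)$ solves a system of the form \eqref{eq:kink}. Each mode results from replacing $u$ by a polynomial $u_\sigma(Z)$. Because $\int u$ is part of $Z$, we have $u=u_\sigma(Z)$ on any arc that follows the mode $\sigma$. By Lemma~\ref{lem:knots}, the number of arcs is bounded.

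Adjoin to each mode a cost coordinate $x_0$ with $\dot x_0=\rho|u_\sigma|^2/2$. All the extended optimal trajectories lie in a fixed rational cube $\mathcal K$. There is a rational $s_0>0$ such that the flows $\psi_\sigma(s,z)$ of all modes are holomorphic and bounded for $|s|\le2s_0$ and for $z$ in a complex neighborhood of $\mathcal K$. Let $\psi^N_\sigma$ be the Taylor polynomial of degree $N$ in $s$. Its error on $[0,s_0]\times\mathcal K$ is $\bigO(2^{-N})$, and its first derivatives there are bounded uniformly in $N$. Its coefficients are iterated Lie derivatives. Hence it is a polynomial of degree $\bigO(N)$ in $(s,z)$, computable in time $N^{\bigO(1)}$. After subdivision, every optimal trajectory consists of a fixed number $S$ of arcs with durations in $[0,s_0]$.

Given $\delta$, $\gamma$ and modes $\sigma_1,\ldots,\sigma_S$, ask whether there are $z_1,\ldots,z_{S+1}\in\mathcal K$ and $s_1,\ldots,s_S\in[0,s_0]$ such that:
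\begin{enumerate}
\item $\sum s_i=1$, and the $(t,x,x_0)$-coordinates of $z_1$ are $(0,\xi,0)$;
\item $|z_{i+1}-\psi^N_{\sigma_i}(s_i,z_i)|\le\delta$ for each $i$;
\item $u_{\sigma_i}(\psi^N_{\sigma_i}(s,z_i))\in[-1-\delta,1+\delta]^m$ for each $i$ and all $s\in[0,s_i]$; and
\item $E(x)+x_0\le\gamma$ at $z_{S+1}$.
\end{enumerate}
Take $N=\log_2(1/\delta)+\bigO(1)$. If $\gamma\ge V_0$, then an optimal trajectory supplies a solution for some sequence of modes.

Conversely, take any solution. Concatenate the polynomials in the third condition and divide by $1+\delta$, which gives an admissible control $U$. The exact arcs $\psi_{\sigma_i}(\cdot,z_i)$ satisfy the state and cost equations for a control within $\bigO(\delta)$ of $U$. They have $S$ jumps of size $\bigO(\delta)$. By Gronwall's inequality, the cost of $U$ is at most $\gamma+\bigO(\delta)$. The same holds if we round the witness with error $\bigO(\delta)$, keep $\sum s_i=1$, and divide by $1+\bigO(\delta)$ instead.

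The numbers of variables and of mode sequences are fixed. Proposition~\ref{prop:cad} and bisection on $\gamma$, with $\delta$ a small multiple of $\eps$, complete the proof.
\end{proof}

\begin{remark}
Theorem~\ref{thm:fast} allows conjugate points, multiple global minima and tangential contact with the control bounds. It is an algorithmic counterpart of the subanalyticity results for unconstrained controls in \cite{trelat}. The polynomial arcs in the proof equal their Birkhoff interpolants, so $\bigO(\log(1/\eps))$ grid points suffice in total. The degree of the polynomial time bound depends on the problem.
\end{remark}

\subsection{A Universal Hard Problem}

We now show that neither assumption in Theorem~\ref{thm:fast} can be removed unless $\mathrm P=\mathrm{PSPACE}$. A \emph{program} is a finite set of instructions that act on $y=(y_0,\ldots,y_3)\in\Int^4$. An instruction $I$ consists of tests of the form $y_i=c$, with $c\in\Int$, and a vector $v_I\in\Int^4$. If its tests hold, then it may be used to move from $y$ to $y+v_I$. The next lemma is the classical simulation by counters \cite{minsky}.

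\begin{lemma}\label{lem:counter}
For each language in $\mathrm{NSPACE}(n)$ there are a program and a polynomial-time map from words of length $n$ to points $a\in\Int^4$, with $|a|\le2^{\bigO(n)}$, such that the following holds. A word is in the language if and only if a point with $y_0=0$ is reachable from $a$. In that case such a point is reachable in $2^{\bigO(n)}$ moves.
\end{lemma}
\begin{proof}
Let $y_0$ be the program line. It stores the machine state and the scanned symbol, and line $0$ means acceptance. Let $y_1$ and $y_2$ encode the two halves of the tape as integers in a fixed base $B$, with the digit zero as the blank. The counter $y_3$ is zero between operations.

To push a digit onto $y_1$, add $(-1,B)$ to $(y_1,y_3)$ any number of times and test $y_1=0$. Then add $(1,-1)$ any number of times, test $y_3=0$, and add the digit to $y_1$. To pop, guess the digit, subtract it, and run the same two loops with $(-B,1)$ in place of $(-1,B)$. The counter $y_2$ is treated in the same way. A wrong guess never passes the next test. A shortest accepting computation has $2^{\bigO(n)}$ steps, and each step takes $2^{\bigO(n)}$ moves.
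\end{proof}

Let the program have $q$ instructions. For $y,z\in\Real^4$, put
\[
r_I(y,z):=|z-y-v_I|^2+\sum_{\text{tests of }I}(y_i-c)^2,\qquad\Pi:=\prod_Ir_I .
\]
To a path $(y,z,\theta):[0,1]\to\Real^9$ that starts at $(a,a,0)$, assign the fuel
\begin{equation}\label{eq:fuel}
W:=\int_0^1\Big[(1-\theta)^2\sum_i|\dot y_i|+\theta^2\sum_i|\dot z_i|+\Pi(y,z)\,\dot\theta_++|y-z|^2\,\dot\theta_-\Big]dt
\end{equation}
and the total cost $W^*:=W+\theta(1)^2+y_0(1)^2$.

\begin{lemma}\label{lem:ratchet}
Let $0<\eta<1$, and consider paths whose coordinates have speed at most $1/\eta$. There is a constant $c_0>0$, depending only on the program, with the following properties.
\begin{enumerate}
\item If a point with $y_0=0$ is reachable in at most $c_0/\eta$ moves, then some path has $W^*=0$.
\item If no such point is reachable, then every path has $W^*\ge c_0\eta^{2q}$.
\end{enumerate}
\end{lemma}
\begin{proof}
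To execute the instruction $I$, move $z$ to $y+v_I$ while $\theta=0$. Then raise $\theta$ to $1$, move $y$ to $z$, and lower $\theta$ to $0$. This cycle uses no fuel and takes time $\bigO(\eta)$, which proves the first assertion.

For the second, let $\mathcal R\subset\Int^4$ be the set reachable from $a$, and let $\varphi(y):=\min(1,\operatorname{dist}(y,\mathcal R))$. We claim that
\begin{equation}\label{eq:monotone}
\varphi(z)-\varphi(y)\le\sqrt{r_I(y,z)}\qquad\text{for every }I .
\end{equation}
This is clear if $\varphi(y)+\sqrt{r_I}\ge1$. Otherwise, let $a'\in\mathcal R$ be nearest to $y$. Each test of $I$ has $|a_i'-c|<1$, so it holds exactly at $a'$. Hence $a'+v_I\in\mathcal R$, and \eqref{eq:monotone} follows from the triangle inequality.

Put $\delta:=\eta/12$. Every $\varrho\ge0$ satisfies $\varrho\le\delta+\delta^{-2q}\varrho^{2q}$ and $\varrho\le\delta+\delta^{-2q}\varrho^2$. Using \eqref{eq:monotone} for the smallest $r_I$, and the Lipschitz property of $\varphi$, we get
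\[
\varphi(z)-\varphi(y)\le\delta+\delta^{-2q}\Pi,\qquad\varphi(y)-\varphi(z)\le\delta+\delta^{-2q}|y-z|^2 .
\]
Let $\chi:=\min(1,(3\theta-1)_+)$, so that $\chi\le9\theta^2$ and $1-\chi\le9(1-\theta)^2$. Along the path, the function
\[
\Gamma:=(1-\chi)\varphi(y)+\chi\varphi(z)
\]
is Lipschitz and starts at zero. Its derivative is at most $3\delta|\dot\theta|$ plus $9\delta^{-2q}$ times the integrand of \eqref{eq:fuel}. Therefore
\[
\Gamma(1)\le\tfrac14+9\delta^{-2q}W .
\]
We may assume that $\theta(1)^2+y_0(1)^2\le1/9$. Then $\chi=0$ at the final time. Every point of $\mathcal R$ has $|y_0|\ge1$, so $\Gamma(1)\ge2/3$. It follows that $W\ge\delta^{2q}/24$.
\end{proof}

\begin{theorem}[Completeness Theorem]\label{thm:pspace}
The $\eps$-values of every fixed Problem~$(P)$ are computable in polynomial space. Furthermore:
\begin{enumerate}
\item There is a fixed autonomous problem with eleven states and eighteen controls whose $\eps$-values are PSPACE-hard to compute. Hence all fixed problems are solvable in polynomial time if and only if $\mathrm P=\mathrm{PSPACE}$.
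\item All fixed problems are solvable to infinite order if and only if $\mathrm{NSPACE}(n)\subset\mathrm{DTIME}(2^{\gamma n})$ for every $\gamma>0$.
\end{enumerate}
Both statements hold within the class of problems with $\rho=0$ and a free endpoint. They also hold within the class with $\rho=1$ and one endpoint constraint.
\end{theorem}
\begin{proof}
\emph{Upper bounds.} Use Euler's method with step $h=2^{-b-C}$, with controls in $h\Int^m\cap[-1,1]^m$, and with states rounded to multiples of $h^2$. Each run is within $\bigO(h)$ of the true trajectory for its control. Conversely, take any admissible control, average it over the steps, and round it. This moves the trajectory by $\bigO(h)$ and raises $\int|u|^2$ by at most $\bigO(h)$.

Ask whether some run has computed $e_i\le\eps/2$ for all $i$ and computed cost at most $v$. For a large constant $C$, the least multiple $v$ of $\eps/4$ with a positive answer, or $+\infty$ if there is none, is an $\eps$-value. After $\xi$ is rounded, the question has length $\bigO(b)$. It is decided in nondeterministic space $\bigO(b)$ by guessing the controls one at a time. Bisection uses $\bigO(b)$ such questions. This proves both ``if'' statements and, by Savitch's theorem, the space bound.

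\emph{Lower bounds.} Take a language in $\mathrm{NSPACE}(n)$ and its program. Use the eleven states
\[
x=(\eta,\ \eta y,\ \eta z,\ \eta\theta,\ p),\qquad\dot\eta=0 .
\]
Give each of the nine middle coordinates the velocity $u^+-u^-$, with its own pair of controls $u^\pm\in[0,1]$. An affine change puts these controls in $[-1,1]$. Formula \eqref{eq:fuel} assigns a nonnegative polynomial price to each of the eighteen directions of motion. Let $N\ge2$ bound the degrees of these prices. Let $\dot p$ be $\eta^N$ times the sum of the prices, each multiplied by its control. This is a polynomial in $x$ and is affine in the controls. Put
\[
E:=p+(\eta\theta)^2+(\eta y_0)^2 .
\]
The trajectories are bounded, and the data depend only on the program.

Given a word of length $n$, take $\eta:=2^{-Cn}$ for a large constant $C$, and let $\xi:=(\eta,\eta a,\eta a,0,0)$. Every control gives $E\ge\eta^{N+1}W^*$. A path with $W^*=0$ is realized with $E=0$ by never using opposite controls together. By Lemmas~\ref{lem:counter} and \ref{lem:ratchet}, the minimum of $E$ is zero if the word is in the language, and is at least $2^{-\bigO(n)}$ otherwise. Thus, for $\rho=0$, one $\eps$-value with $b=\bigO(n)$ decides membership. For $\rho=1$, impose $E\le0$ as the endpoint constraint. The $\eps$-value is then finite exactly for the words in the language.

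Since $b=\bigO(n)$, infinite order gives time $\bigO(2^{\gamma n})$ for every $\gamma>0$. This completes the second statement. For the first, take the language of true quantified Boolean formulas, which is PSPACE-complete and decidable in linear space.
\end{proof}

\section{Conclusions}

Whether a high order of discretization can be turned into a fast global solution depends on the structure of the problem. For a fixed problem with a quadratic control penalty and a free endpoint, the work is polynomial in the number of digits, in spite of nonconvexity and saturation. Without either condition, a single polynomial problem can encode every linear-space computation. Over uniformly analytic classes without the penalty, and under Hypothesis~\ref{hyp:seth}, the complexity exponent is asymptotic to $d/2$, and endpoint constraints double it.

These are worst-case statements about global optima. They place no limit on the speed with which a Birkhoff method can refine a regular extremal, and the algorithms given here are meant to establish exponents rather than to compete with such methods. Three questions remain open: whether the $o(d)$ gap in Theorem~\ref{thm:exponent} can be reduced to a constant, what the exponents are when the number of controls is comparable to $d$, and whether Theorem~\ref{thm:fast} holds uniformly over the classes of Definition~\ref{def:class}.

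\end{document}
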